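# Optimal Estimation of the Number of Blocks in Sparse Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most provable methods for estimating the number of blocks $r$ in a network apply only when the blocks themselves can be found. We determine how accurately $r$ can be estimated without this requirement. Consider the planted partition model with constant average degree $d$, second eigenvalue $\mu$ and $r=n^{\chi}$ blocks, where $\chi<1/2$. The optimal error has order $\sqrt r$ when $\mu<1$, and exact estimation is possible when $\mu>1$. In polynomial time, exact estimation is possible when $\mu>\sqrt d$. For $1<\mu<\sqrt d$, a quadratic-time estimator that knows no parameters has error $r^{\alpha+o(1)}$, where $\alpha=\log(\sqrt d/\mu)/\log(d/\mu)$, and no polynomial of degree $n^{c}$ has a better exponent. This exponent remains optimal for $r\gg\sqrt n$, up to the threshold at which the blocks are known to become efficiently recoverable. For blocks of unequal sizes and strengths, the optimal exponent is given by an obstacle problem in the complex plane.

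## 1 Introduction

Yan, Sarkar and Cheng [24] showed that one trace-penalized semidefinite program returns both the number of blocks and the memberships in a stochastic block model (SBM). Their count is read off an exactly recovered clustering. It therefore needs degrees of at least logarithmic order, and it needs $r=o(\sqrt n)$ even in dense graphs. Spectral estimators have a similar limitation, since they count eigenvalues that stand out from the noise.

Large networks often have small degrees and very many communities. In this regime even partial recovery of the memberships can be impossible or computationally hard. We ask what can then be learned about $r$.

We first study the planted partition model, in which a node has on average $d$ neighbours, about $\mu$ of them in its own block. For $r=n^\chi$ with $0<\chi<1/2$, we obtain the following optimal errors.

| | $\mu<1$ | $1<\mu<\sqrt d$ | $\mu>\sqrt d$ |
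|---|---|---|---|
| any estimator | $\sqrt r$ | exact | exact |
| efficient estimator | $\sqrt r$ | $r^{\log(\sqrt d/\mu)/\log(d/\mu)+o(1)}$ | exact |

The lower bound in the middle of the second row is proved for low-degree polynomials, the standard proxy for efficient algorithms. All other statements are unconditional. The efficient exponent decreases continuously from $1/2$ to $0$, and it reaches $0$ at the Kesten–Stigum (KS) threshold $\mu=\sqrt d$. In particular, the relative error vanishes for every $\mu>0$.

The exponent comes from cycles. Up to a factor $2k$, the graph has about $d^k$ cycles of length $k$ that arise by chance and $r\mu^k$ that are due to the blocks. Short cycles are too few to give an accurate count, and long ones are mostly noise. The best length makes the two numbers equal. Our lower bound shows that other subgraphs do not improve the resulting exponent.

We then allow unequal block sizes and a general connectivity matrix. A convex program gives an estimator with the optimal exponent, and its dual gives the hardest pair of models.

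Section 2 defines the models and Section 3 discusses earlier work. Section 4 states the results and constructs the certificate behind the computational lower bounds. The remaining proofs are in the appendices.

## 2 Problem Setup and Notations

Each node $u\in[n]$ receives an independent label $\sigma_u\in[r]$ with law $\pi$. Given the labels, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent, with
$$P(A_{uv}=1\mid\sigma)=B(\sigma_u,\sigma_v)/n .$$
We regard the symmetric array $B$ as the operator $(Bg)(x)=\sum_yB(x,y)\pi_yg(y)$, and write $B^\ell$ for the kernel of its $\ell$-th power.

Throughout, all blocks have the same expected degree: $B\mathbf 1=d\mathbf 1$ for a fixed $d>1$. The other eigenvalues $\mu_2,\dots,\mu_r$ are called nontrivial. Put
$$W=B-d,\qquad p_k=\sum_{i\ge2}\mu_i^k,\qquad t_k=\operatorname{trace}(B^k)=d^k+p_k .$$
If all $|\mu_i|\le b$, the spectral decomposition gives
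$$B^\ell=d^\ell+W^\ell,\qquad |W^\ell(x,y)|\le b^\ell/\pi_{\min}. \tag{1}$$

**The planted partition model.** Fix $0<\mu<d$. In the model $\mathrm{PP}(r)$, the law $\pi$ is uniform and $B(x,y)=d-\mu+\mu r\,1\{x=y\}$. Every nontrivial eigenvalue equals $\mu$. We take $r=n^{\chi+o(1)}$ with $0<\chi<1$, and define
$$\alpha=\begin{cases}1/2,&\mu\le1,\\[2pt] \dfrac{\log(\sqrt d/\mu)}{\log(d/\mu)},&1<\mu<\sqrt d,\\[6pt] 0,&\mu\ge\sqrt d.\end{cases}$$

**Graphs.** A graph $H$ is identified with its edge set. For a kernel $K$, write $K_H=\prod_{uv\in H}K(\sigma_u,\sigma_v)$. Products of other edge variables are written in the same way. Let $\operatorname{cyc}(H)$ be the number of edges, minus the number of vertices, plus the number of components. This function is increasing and supermodular.

The constants $c,C>0$ may change from line to line and depend only on fixed parameters. "With high probability" (whp) means with probability tending to one.

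## 3 Related Work

**Methods for estimating $r$.** Consistent estimators have been built from sequential tests [3, 13], penalized likelihood [22], spectra [4, 12], goodness-of-fit statistics [9] and convex relaxation [24]. Their guarantees concern recoverable blocks. For fixed $r$, cycle counts identify the parameters of the planted partition model above the KS threshold [14, 2]; see also [1, §7.2]. Our estimator uses the same statistics, with a length chosen from the data. Mossel, Sly and Sohn [15] showed, again for fixed $r$, that cycle counts give the most powerful test against the Erdős–Rényi model when recovery is impossible. Jung, Chung and Lee [10] estimate the rank of a subcritical spiked Wigner matrix with a known common spike strength.

**Many blocks.** Chin, Mossel, Sohn and Wein [8] proved that recovery is low-degree hard below the KS threshold when $r\ll\sqrt n$. For $\chi>1/2$ they gave an efficient recovery algorithm when $\mu>d^{1-\chi}$, and [7] gives low-degree evidence for this threshold. The paper [8] also shows that detecting the presence of blocks is easy as $r\to\infty$, and locates the statistical threshold for recovery up to a constant. We know of no earlier optimal error bounds for $r$ in this regime.

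**Counting versus finding.** Rush, Skerman, Wein and Yang [17] asked whether counting communities is easier than finding them. For a fixed number of planted dense subgraphs their answer was negative, and Skeja et al. [19] made the threshold sharp. With polynomially many blocks, we find that approximate counting is easier than finding. Exact counting still requires the KS threshold when $\chi<1/2$.

**Techniques.** Our certificate follows the triangular recursions of [18, 17] and the orthogonal expansions of Sohn and Wein [20]; see [6] for a different approach. The point specific to our problem is to keep the label-dependent edge variances, which determine $\alpha$. The duality between polynomial approximation and moment matching is familiar from support size estimation [23, 16]. Cycles were used to estimate spectra in [11]. The role of saddle points in approximation on disconnected sets is classical [21].

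## 4 Main Result

For $k\ge3$, define the normalized cycle count
$$C_k=\frac{2k\,n^k}{n(n-1)\cdots(n-k+1)}\times\#\{\text{cycles of length }k\}.$$

**Algorithm 1.**

1. Let $\hat d=\sum_{u\ne v}A_{uv}/(n-1)$.
2. Compute $C_k$ and $T_k=C_k-\hat d^{\,k}$ for $k=3,4,\dots,K$, where $K$ is the first index with $C_K+\hat d^{\,K}>ne^{-\sqrt{\log n}}$.
3. Choose $k<K$ to maximize $T_k/(C_k+\hat d^{\,k})^{1/2}$.
4. Output the integer $\hat r$ nearest to $1+T_k^{k+1}/T_{k+1}^{k}$.

**Theorem 1.** *Under $\mathrm{PP}(r)$, whp Algorithm 1 stops after $O(n^2)$ operations and*
$$|\hat r-r|\le Cr^{\alpha}\log^3n+r\,n^{-1/2+o(1)} .$$
*If $\mu>\sqrt d$ and $\chi<1/2$, then $\hat r=r$ whp.*

Below the KS threshold, the first term is polynomially larger than the second exactly when $2\chi(1-\alpha)<1$, that is, when
$$\mu<d^{\min(1/2,\;1-\chi)}. \tag{2}$$
This is the whole region below the efficient recovery thresholds of [8]. Throughout it the exponent $\alpha$ is optimal, even if $d$ and $\mu$ are known.

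**Theorem 2.** *Assume (2), and let $1\le\Delta\le r^\alpha/\log n$ be an integer. There is $c>0$ such that, uniformly over polynomials $f(A)$ of degree at most $n^c$,*
$$|\mathbb E_{r+\Delta}f-\mathbb E_rf|\le o(1)\sqrt{\operatorname{Var}_rf}.$$
*Consequently, as an estimator of the number of blocks, $f$ has root mean squared error at least $(1/2-o(1))\Delta$ under $\mathrm{PP}(r)$ or $\mathrm{PP}(r+\Delta)$.*

Without computational constraints there is a single sharp transition.

**Theorem 3.** *Let $\chi<1/2$.*

*(i) If $\mu<1$ and $0\le\Delta=o(\sqrt r)$, the total variation distance between the graph laws $\mathrm{PP}(r)$ and $\mathrm{PP}(r+\Delta)$ tends to zero.*

*(ii) If $\mu>1$, there is an estimator, depending on $d$ and $\mu$, that equals $r$ whp.*

**Remark 1.** The proof of Theorem 1 shows two more things. First, fixing $k=3$ in step 4 gives error $O_P(\sqrt r)$, which matches Theorem 3(i). Second, under (2) and for a suitable $k=O(\log n)$, the unbiased polynomial $1+(C_k-d^k)/\mu^k$ has standard deviation $r^{\alpha+o(1)}$. Thus Theorem 2 is attained within the class of estimators it concerns.

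**Unequal blocks.** Fix $0<a<b<\sqrt d$ and $\kappa\ge1$. Let $\mathcal M_R$ consist of all models with $r\le R$ blocks, $\pi_{\min}\ge1/(\kappa R)$, and nontrivial eigenvalues in $[a,b]$. All these eigenvalues lie below the KS threshold.

Put $L=\lceil3\log R/\log(\sqrt d/b)\rceil$ and $w_k=(d^k+Rb^k)^{1/2}$. Consider the convex program
$$\mathcal E=\min_{f(z)=\sum_{k=3}^Lf_kz^k}\Big\{R\max_{[a,b]}|1-f|+\sum_{k=3}^Lw_k|f_k|\Big\} \tag{3}$$
over real coefficients. To describe its value, define an obstacle on the disc $\Omega=\{|z|<\sqrt d\}$:
$$\psi(z)=\begin{cases}1,&z\in[a,b],\\ 1/2,&|z|\le\sqrt b,\ z\notin[a,b],\\ 0,&\text{otherwise.}\end{cases}$$
Let $u$ be the pointwise infimum of the superharmonic functions on $\Omega$ that dominate $\psi$, and set
$$\alpha_*=\inf_{0<x<a}u(x).$$

**Theorem 4.** *There is $c>0$ such that the following holds when $R\to\infty$ and $R\le n^c$.*

*(i) If $f$ solves (3), the estimator $1+\sum_kf_k(C_k-d^k)$ has root mean squared error at most $R^{\alpha_*+o(1)}$, uniformly over $\mathcal M_R$. It has degree $O(\log R)$ and is computable in expected polynomial time.*

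*(ii) Every polynomial of degree at most $n^c$ has root mean squared error at least $R^{\alpha_*-o(1)}$ for some model in $\mathcal M_R$. This model can be taken strongly assortative, meaning that every diagonal entry of $B$ exceeds every off-diagonal entry.*

**Remark 2.** Start a planar Brownian motion at $z$ and stop it on leaving $\Omega$. Let $\omega(z)$ be the probability that it hits $[a,b]$, and let $u_0(z)$ be half the probability that it hits $\{|z|\le\sqrt b\}$. Then
$$\max(\omega,u_0)\le u\le\min\{\omega+u_0,\ (1+\omega)/2\}.$$
Hence $0<\alpha_*<1$. Moreover, as $a\uparrow b$, $\alpha_*$ tends to $u_0(b)$, which equals $\alpha$ at $\mu=b$.

### 4.1 Dual Certificate Witness

Take two models with the same $d$, with expectations $\mathbb E_0$ and $\mathbb E_1$. Let $m_i(H)$ be the expectation of $W_H$ in model $i$. All other kernels below belong to model 0, and we assume $0<B<n$. Define
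$$V=B(1-B/n),\qquad Z(F)=\mathbb E_0V_F,\qquad \mathbb E^F[\,\cdot\,]=\mathbb E_0[V_F\,\cdot\,]/Z(F).$$
Define numbers $\theta(H)$ by the triangular system
$$\sum_{F\subseteq H}\theta(F)\,\mathbb E^FW_{H\setminus F}=m_1(H). \tag{4}$$
In particular $\theta(\emptyset)=1$.

**Proposition 1.** *Let*
$$\Sigma=\sum_H\frac{\theta(H)^2}{n^{|H|}Z(H)},$$
*where $H$ ranges over connected graphs on $[n]$ with no leaf and $1\le|H|\le D$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|^2\le(e^\Sigma-1)\operatorname{Var}_0f .$$

*Proof.* Put $Y_{uv}=nA_{uv}-d$ and $\xi_{uv}=nA_{uv}-B(\sigma_u,\sigma_v)$. Given the labels, the $\xi_{uv}$ are independent and centred, with variances $nV(\sigma_u,\sigma_v)$. Hence the products $\xi_F$ are orthogonal, with squared norms $n^{|F|}Z(F)$. Our certificate is
$$U=\sum_{|F|\le D}\frac{\theta(F)\,\xi_F}{n^{|F|}Z(F)} .$$
For $|H|\le D$, conditioning on the labels shows that $\mathbb E_0[Y_HU]$ equals the left side of (4). The right side is $\mathbb E_1Y_H$. The $Y_H$ span the polynomials of degree at most $D$, so
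$$\mathbb E_1f-\mathbb E_0f=\operatorname{Cov}_0(f,U).$$

Both sides of (4) factor over vertex-disjoint unions. By uniqueness of the solution, so does $\theta$. The same holds for $Z$.

Next, $\theta(H)=0$ if $H$ has a leaf. To see this, let $e$ be the edge at the leaf and use induction on $|H|$. Since $W\mathbf 1=0$ in both models, averaging over the label of the leaf kills $m_1(H)$ and every term of (4) with $e\notin F$. The terms with $e\in F\ne H$ vanish by induction.

It follows that $\mathbb E_0U^2\le e^\Sigma$. Since $\mathbb E_0U=1$, the Cauchy–Schwarz inequality finishes the proof. ∎

Write $\Sigma=\Sigma_{\rm cyc}+\Sigma_{\rm rest}$, where the first part comes from cycles. In our applications $D\max B=o(n)$, so $Z(H)\ge\frac12\mathbb E_0B_H$. A cycle has no nonempty proper leafless subgraph, so its coefficient is $\theta=m_1-m_0$. There are at most $n^k/(2k)$ cycles of length $k$. Therefore
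$$\Sigma_{\rm cyc}\le\sum_{k=3}^D\frac{\big(t_k^{(1)}-t_k^{(0)}\big)^2}{k\,t_k^{(0)}}, \tag{5}$$
where the superscript indicates the model. Appendices B and D show that $\Sigma_{\rm rest}$ is negligible.

## 5 Conclusion

In a sparse network with many blocks, the number of blocks can be estimated with vanishing relative error even where the memberships cannot be found. For $\chi<1/2$, exact estimation has statistical threshold $\mu=1$ and low-degree threshold $\mu=\sqrt d$. Between them, the cost of efficient computation is an explicit power of $r$.

Three questions remain open here: the statistical rate for $\chi\ge1/2$, the efficient rate for $\chi\ge 1/2$ outside the region (2), and the largest range of $R$ in Theorem 4.

## References

1. E. Abbe. Community detection and stochastic block models. arXiv:1703.10146.
2. E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
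3. P. Bickel and P. Sarkar. Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B*, 2016.
4. C. Bordenave, M. Lelarge and L. Massoulié. Non-backtracking spectrum of random graphs. *FOCS*, 2015.
5. H. J. Bremermann. On the conjecture of the equivalence of the plurisubharmonic functions and the Hartogs functions. *Math. Ann.*, 1956. See also N. Sibony, *Invent. Math.* 29, 1975.
6. A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
7. A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
8. B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.
9. J. Jin, Z. T. Ke, S. Luo and M. Wang. Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.*, 2023.
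10. J. H. Jung, H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676.
11. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
12. C. Le and E. Levina. Estimating the number of communities by spectral methods. *Electron. J. Stat.*, 2022.
13. J. Lei. A goodness-of-fit test for stochastic block models. *Ann. Statist.*, 2016.
14. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
15. E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
16. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
17. C. Rush, F. Skerman, A. Wein and D. Yang. Is it easier to count communities than find them? arXiv:2212.10872.
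18. T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
19. A. Skeja, D. Gutiérrez Espinoza, F. Skerman and A. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
20. Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
21. J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.
22. Y. X. R. Wang and P. Bickel. Likelihood-based model selection for stochastic block models. *Ann. Statist.*, 2017.
23. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
24. B. Yan, P. Sarkar and X. Cheng. Provable estimation of the number of blocks in block models. *AISTATS*, 2018; arXiv:1705.08580.

## A Proof of Theorem 1

**Lemma 1.** *We have $\mathbb EC_k=t_k$. Suppose that the nontrivial eigenvalues lie in $[0,b]$ and*
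$$M:=d^k+\max(1,b)^k/\pi_{\min}\le ne^{-\sqrt{\log n}/2}.$$
*Then $\operatorname{Var}C_k\le3kt_k$ for large $n$.*

*Proof.* A given $k$-cycle is present with probability $t_k/n^k$, which gives the mean. The hypothesis implies $k=O(\log n)$, so the factor in the definition of $C_k$ is $(1+o(1))2k$.

Expand the variance over pairs of cycles $\gamma,\gamma'$. Vertex-disjoint pairs are independent. Identical pairs contribute at most $(1+o(1))2kt_k$.

For any other pair, $\gamma'\setminus\gamma$ splits into $j\ge1$ paths, possibly closed, whose ends lie on $\gamma$ and whose interior vertices do not. Given $\gamma$, there are at most $k^{3j}$ choices of ends and lengths $\ell_1,\dots,\ell_j$. There are at most $\prod_in^{\ell_i-1}$ choices of interior vertices, and at most $4^j$ choices of the segments of $\gamma$ that complete $\gamma'$.

Condition on the labels of $\gamma$ and on its presence. By (1), the $j$ paths are all present with probability at most $\prod_i(M/n^{\ell_i})$. These pairs therefore contribute at most
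$$(1+o(1))\,2kt_k\sum_{j\ge1}(4k^3M/n)^j=o(kt_k).\qquad∎$$

**Concentration.** Let $k_1$ be the first $k\ge3$ with $t_k>2ne^{-\sqrt{\log n}}$. Since $t_3=O(r)$ and $t_{k+1}\le dt_k$, Lemma 1 applies to every $k\le k_1$, and $k_1=O(\log n)$.

Because $B\mathbf 1=d\mathbf 1$, distinct edges are uncorrelated. Thus $\mathbb E\hat d=d$ and $\operatorname{Var}\hat d=O(1/n)$. So whp $|\hat d-d|\le n^{-1/2}\log n$, which gives $|\hat d^{\,k}-d^k|\le\sqrt{t_k}$ for $k\le k_1$. By Chebyshev's inequality and a union bound, whp
$$|C_k-t_k|+|T_k-p_k|\le\sqrt{t_k}\,\log^2n\qquad(3\le k\le k_1). \tag{6}$$

Since $d>1$, we have $t_k=d^k+(r-1)\mu^k\ge n^c$ for every $k$. Hence $C_k+\hat d^{\,k}$ lies between $(1-o(1))t_k$ and $(2+o(1))t_k$. It follows that $3<K\le k_1$ and $t_{K-1}=n^{1-o(1)}$.

The cycles can be listed by depth-first search over paths. The expected number of paths of length at most $k_1$ is $O(nd^{k_1})=O(n^2e^{-\sqrt{\log n}})$. This gives the running time.

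**The selected length.** Put $S_k=p_k/\sqrt{t_k}$ and $S=\max_{3\le k<K}S_k$. Then $S\ge S_3\ge c\sqrt r$. By (6), the selected $k$ has $S_k\ge cS$. Also $S_{k+1}\ge(\mu/\sqrt d)S_k$. Hence $T_k$ and $T_{k+1}$ estimate $p_k$ and $p_{k+1}$ with relative error $O(S^{-1}\log^2n)$.

Since $p_k^{k+1}/p_{k+1}^k=r-1$ and $k=O(\log n)$, the error before rounding is $O(rS^{-1}\log^3n)$. Rounding at most doubles it.

It remains to bound $S$. For $\mu\le1$, the bound $S\ge c\sqrt r$ suffices. For $\mu>1$, let $k_*=\lceil\log r/\log(d/\mu)\rceil$, so that $d^{k_*}\asymp r\mu^{k_*}$.

- If $k_*<K$, then $S\ge c\,d^{k_*/2}\ge c\,r^{\log d/(2\log(d/\mu))}$. This exponent equals $1-\alpha$ when $\mu\le\sqrt d$, and exceeds $1$ when $\mu>\sqrt d$.
- If $k_*\ge K$, then $p_{K-1}\asymp t_{K-1}$, so $S\ge c\sqrt{t_{K-1}}=n^{1/2-o(1)}$.

This proves the error bound. If $\mu>\sqrt d$ and $\chi<1/2$, the error before rounding is $o(1)$ in both cases. ∎

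## B Proof of Theorem 2

Let $H$ be connected and leafless, and not a cycle. Its *excess* $t=\operatorname{cyc}(H)-1$ is at least one. It has at most $2t$ vertices of degree three or more. These vertices cut $H$ into at most $3t$ paths, possibly closed, which we call *arcs*. Every leafless subgraph of $H$ is a union of arcs. For a union of arcs $F$, let $h(F)$ be their number.

**Lemma 2.** *Suppose that for each such $H$ there are positive numbers $\Gamma(F)$, indexed by the nonempty unions of its arcs, with*
$$|m_1(F)-m_0(F)|\le\Gamma(F),\qquad \Gamma(F)\,|\mathbb E^FW_{F'\setminus F}|\le\Gamma(F')\quad\text{for }F\subsetneq F'.$$
*Then*
$$\Sigma_{\rm rest}\le\sum_{t\ge1}\Big(\frac{8D^{15}}{n}\Big)^t\max_H\frac{\Gamma(H)^2}{Z(H)},$$
*where the maximum is over $H$ of excess $t$ with at most $D$ edges.*

*Proof.* Equation (4) can be written as
$$\theta(F')=m_1(F')-m_0(F')-\sum_{\emptyset\ne F\subsetneq F'}\theta(F)\,\mathbb E^FW_{F'\setminus F},$$
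and only unions of arcs contribute. Iterating expresses $\theta(H)$ as a sum over ordered partitions of the $h=h(H)$ arcs. Each term is at most $\Gamma(H)$ in absolute value. So $|\theta(H)|\le h^h\Gamma(H)\le D^{3t}\Gamma(H)$.

Listing the ends and the length of each arc shows that there are at most $(2D^3)^{3t}$ isomorphism types of excess $t$. Each has at most $n^{|H|-t}$ copies on $[n]$. Substituting in the definition of $\Sigma$ gives the claim. ∎

Now let model 0 be $\mathrm{PP}(r)$, let model 1 be $\mathrm{PP}(r+\Delta)$, and let $D=\lfloor n^c\rfloor$. We show that Lemma 2 applies with
$$\Gamma(F)=8^{h(F)}\mu^{|F|}\,\Delta\,r^{\operatorname{cyc}(F)-1}.$$

**Differences of moments.** Averaging over the interior labels of an arc of length $\ell$ gives $W^\ell(x,y)=\mu^\ell(r1\{x=y\}-1)$. Expanding the product over arcs,
$$m_0(F)=\mu^{|F|}\sum_{I\subseteq F}(-1)^{h(F)-h(I)}r^{\operatorname{cyc}(I)},$$
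where $I$ ranges over unions of arcs. For $1\le j\le\operatorname{cyc}(F)\le h(F)$, we have
$$(r+\Delta)^j-r^j\le j\Delta(2r)^{j-1}\le4^{h(F)}\Delta r^{\operatorname{cyc}(F)-1}.$$
Terms with $\operatorname{cyc}(I)=0$ are equal in the two models. This gives the first condition.

**Tilted moments.** For large $n$, $V(x,y)=v_0+v_11\{x=y\}$ with $v_0,v_1\ge0$. Expanding $V_F$ shows that $\mathbb E^F$ is a mixture over edge sets $J\subseteq F$. In the component indexed by $J$, the labels are uniform conditioned on agreeing along every edge of $J$.

Let $I\subseteq F'\setminus F$ be a union of arcs. In that component, the product of $r1\{\text{the end labels agree}\}$ over the arcs of $I$ has expectation $r^{\operatorname{cyc}(J\cup I)-\operatorname{cyc}(J)}$. By supermodularity and monotonicity,
$$\operatorname{cyc}(J\cup I)-\operatorname{cyc}(J)\le\operatorname{cyc}(F\cup I)-\operatorname{cyc}(F)\le\operatorname{cyc}(F')-\operatorname{cyc}(F).$$
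Therefore
$$|\mathbb E^FW_{F'\setminus F}|\le2^{h(F'\setminus F)}\mu^{|F'\setminus F|}r^{\operatorname{cyc}(F')-\operatorname{cyc}(F)},$$
which gives the second condition.

**The normalization.** Put $\lambda=\mu/d$, so that $B/d=(1-\lambda)+\lambda r1\{x=y\}$. Then $\mathbb E_0B_H=d^{|H|}\,\mathbb E\,r^{\operatorname{cyc}(J)}$, where $J$ keeps each edge of $H$ independently with probability $\lambda$. We have $0\le2\alpha\le1$, and the definition of $\alpha$ gives $d\lambda^{2\alpha}\ge\mu^2$. Hence
$$\mathbb E_0B_H\ge d^{|H|}\max\{1,\lambda^{|H|}r^{\operatorname{cyc}(H)}\}\ge d^{|H|}\big(\lambda^{|H|}r^{\operatorname{cyc}(H)}\big)^{2\alpha}\ge\mu^{2|H|}r^{2\alpha\operatorname{cyc}(H)}. \tag{7}$$

For a cycle, (7) says $t_k^{(0)}\ge\mu^{2k}r^{2\alpha}$. Since $t_k^{(1)}-t_k^{(0)}=\Delta\mu^k$, inequality (5) gives
$$\Sigma_{\rm cyc}\le\Delta^2r^{-2\alpha}\log D=o(1).$$
For the other graphs, (7) and Lemma 2 give
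$$\Sigma_{\rm rest}\le2\Delta^2r^{-2\alpha}\sum_{t\ge1}\Big(\frac{CD^{15}r^{2-2\alpha}}{n}\Big)^t .$$
By (2), $r^{2-2\alpha}/n$ is polynomially small. So this is $o(1)$ when $c$ is small enough, and Proposition 1 proves the first assertion.

If $\varepsilon$ is the larger of the two root mean squared errors, then $\Delta\le2\varepsilon+o(\varepsilon)$. This proves the second assertion. ∎

## C Proof of Theorem 3

Put $m=n/r$. Since $\chi<1/2$, the ratio $r/m$ is polynomially small.

### Part (i)

Let $q=(d-\mu)/n$, and define $\rho$ by $(1-q)e^{-\rho}=1-q-\mu r/n$. Then $\rho=(\mu/m)(1+O(1/m))$.

During the time interval $[0,1]$, give every pair of nodes with equal labels a Poisson clock of rate $\rho$. The pairs that ring, together with an independent $G(n,q)$, form a sample of $\mathrm{PP}(r)$. Since $q$ does not depend on $r$, it suffices to compare the laws $P_r$ of the history of rings, with the labels hidden.

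Call a pair *connected* if earlier rings join it by a path. Let $Q_r$ be the law of the process in which connected pairs ring at rate $\mu r/n$ and all other pairs ring at rate $\mu/n$.

For point processes with conditional intensities $\gamma_e$ and $\gamma_e'$, the standard likelihood formula gives
$$\mathrm{KL}=\mathbb E\int_0^1\sum_e\Big(\gamma_e\log\frac{\gamma_e}{\gamma'_e}-\gamma_e+\gamma'_e\Big)ds\le\mathbb E\int_0^1\sum_e\frac{(\gamma_e-\gamma_e')^2}{\gamma_e'}\,ds, \tag{8}$$
with the expectation under the first process.

Under $Q_r$, the components evolve as in a subcritical Erdős–Rényi graph. The expected number of connected pairs is at most $n/(1-\mu)$. So (8) gives
$$\mathrm{KL}(Q_r\|Q_{r+\Delta})\le\frac{\mu\Delta^2}{(1-\mu)r}=o(1).$$
By Pinsker's inequality, it remains to show that $\mathrm{KL}(P_r\|Q_r)\to0$. The same argument will apply to $r+\Delta$.

Under $P_r$, outside an event of probability $n^{-\omega(1)}$, every block has size $m+O(\sqrt m\log n)$ and every component has at most $\log^2n$ nodes. The second statement holds because the graph of rings within each block is subcritical. The integrand in (8) is polynomially bounded, so the exceptional event contributes $o(1)$.

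Connected pairs have intensity $\rho$. Their total contribution is $O(nm^{-3}\log^2n)=o(1)$.

Now take nodes $u,v$ in distinct components $X,X'$ at time $s$. Their intensity is $\rho\,P(\sigma_u=\sigma_v\mid\text{history})$. By Jensen's inequality, we may also condition on the labels outside $X\cup X'$. Let $n_i$ be the number of outside nodes with label $i$. The labels $(i,j)$ of $(X,X')$ then have probabilities proportional to
$$a_ib_j\,e^{-\rho s|X||X'|1\{i=j\}},\qquad a_i=e^{-\rho s|X|(n_i-m)},\quad b_j=e^{-\rho s|X'|(n_j-m)} .$$

Off the exceptional event, all $a_i$ and $b_j$ are $1+O(m^{-1/2}\log^3n)$. Their empirical covariance is therefore $O(m^{-1}\log^6n)$, so
$$\frac{r\sum_ia_ib_i}{\sum_ia_i\sum_jb_j}=1+O(m^{-1}\log^6n).$$
Also $e^{-\rho s|X||X'|}=1+O(m^{-1}\log^4n)$. Thus $\rho$ times the conditional probability of equal labels is $(\mu/n)(1+O(m^{-1}\log^6n))$. These pairs contribute $O(nm^{-2}\log^{12}n)=o(1)$ to (8). ∎

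### Part (ii)

The plan is to find sets that lie almost entirely in one block, and then to group them using held-out edges.

Fix $\tau>0$ with $(1-\tau)\mu>1$. Put each edge independently into $G_2$ with probability $\tau$, and otherwise into $G_1$. Then $G_1$ is a planted partition graph with parameters $(1-\tau)d$ and $(1-\tau)\mu$. Whp all blocks have size $(1+o(1))m$.

For a node set $S$, let $x(S)$ be the number of $G_1$-edges inside $S$, minus $|S|$. Let $S^{\rm in}$ be the graph on $S$ formed by those $G_1$-edges whose ends have equal labels. The following four facts hold whp.

**(a)** *Every block contains a set $T$ with $x(T)\ge c_0m$, for a constant $c_0\in(0,1)$.*

Each block spans a supercritical Erdős–Rényi graph, whose giant component has linearly more edges than nodes. One edge changes $\max_Tx(T)$ by at most one. Condition on the number of edges and apply Azuma's inequality. The failure probability is at most $e^{-cm}$ per block.

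**(b)** *For $\varepsilon=c_0/7$ there is $\delta\in(0,1)$ such that no nonempty subset $T$ of a block has $|T|\le2\delta m$ and $x(T)\ge\varepsilon|T|$.*

With $y=\lceil\varepsilon s\rceil$, the expected number of such sets of size $s$ is at most
$$r\binom{2m}{s}\binom{\binom s2}{s+y}\Big(\frac Cm\Big)^{s+y}\le r\,C^s(s/m)^{\lceil\varepsilon s\rceil}.$$
For small $\delta$, the sum over $s\le2\delta m$ is $O(r/m)=o(1)$.

**(c)** *Uniformly over $|S|\le3m$, we have $x(S)\le\operatorname{cyc}(S^{\rm in})+o(m)$.*

Let $s=|S|$ and $y=\lceil m/\sqrt{\log r}\rceil$. Suppose $x(S)\ge\operatorname{cyc}(S^{\rm in})+y$. Then a spanning forest of $S^{\rm in}$, together with some edges between different blocks, gives $s+y$ edges in $S$.

A fixed forest with $j$ edges has equal labels along all its edges with probability $r^{-j}$. It is then present with probability at most $(Cr/n)^j$. So any fixed configuration of the above kind has probability at most $(C/n)^{s+y}$. There are at most $(en/s)^s(es)^{s+y}$ configurations of size $s$. The union bound is at most $C^m(3/r)^y=o(1)$.

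**(d)** *Uniformly over $|S|\le3m$, only $o(m)$ components of $S^{\rm in}$ contain a cycle.*

By Markov's inequality, $G_1$ has at most $rn^{o(1)}=o(m)$ cycles of length at most $\sqrt{\log n}$. At most $3m/\sqrt{\log n}$ components contain a longer cycle.

**Cores.** Let $\hat r$ be the output of Algorithm 1 on $G_1$, and put $\hat m=n/\hat r$. By Theorem 1, $\hat m=(1+o(1))m$. Define
$$g(s)=s(1+s/\hat m),\qquad \varphi(S)=x(S)/g(|S|).$$
Call $S$ a *core* if $\delta\hat m\le|S|\le2\hat m$, $\varphi(S)\ge\varepsilon$, and $\varphi(T)\le\varphi(S)$ for every nonempty $T\subseteq S$. Cores are determined by $G_1$. By (a) and (b), a maximizer of $\varphi$ within any block is a core.

We claim that every core has all but $o(m)$ of its nodes in one block. Let $S$ be a core of size $s$, with $s_i$ nodes in block $i$. Each component $T$ of $S^{\rm in}$ has $\operatorname{cyc}(T)=x(T)+1$. By (c), (d) and the superadditivity of $g$,
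$$\varphi(S)g(s)=x(S)\le\sum_{T\text{ with a cycle}}x(T)+o(m)\le\varphi(S)\sum_ig(s_i)+o(m).$$
Hence $s^2-\sum_is_i^2=o(m^2)$. Since $s\ge\delta\hat m$, this gives $s-\max_is_i=o(m)$,  as claimed. We say that the core belongs to that block.

**Counting.** Using only $G_1$, choose a maximal family of cores whose pairwise intersections have size at most $\delta^2\hat m/10$.

Every block is represented in the family. Otherwise a core inside it would meet each member in $o(m)$ nodes, and could be added. Each block is represented fewer than $\lceil2/\delta\rceil$ times. Otherwise inclusion–exclusion would give it at least $(2-9/20-o(1))m$ nodes. So the family has $O(r)$ members.

Condition on $G_1$ and the labels. Each pair that is not an edge of $G_1$ lies in $G_2$ independently, with probability $(1+o(1))\tau B(\sigma_u,\sigma_v)/n$. Whp $G_1$ has only $O(n)=o(m^2)$ edges.

If two members of the family belong to the same block, the expected number of $G_2$-edges between them is at least $\tau\mu\delta^2m/3$. Otherwise it is $o(m)$. Join two members when this number exceeds $\tau\mu\delta^2\hat m/6$. By Chernoff's bound and a union bound over $O(r^2)$ pairs, whp two members are joined exactly when they belong to the same block. The number of resulting classes is $r$. ∎

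## D Proof of Theorem 4

We first evaluate the program (3), and then show that its value is the optimal error up to logarithmic factors.

**Lemma 3.** *As $R\to\infty$, $\mathcal E=R^{\alpha_*+o(1)}$.*

*Proof. Lower bound.* Let $f$ solve (3). Then
$$|f|\le\mathcal E\ \text{ on }\Omega,\qquad |f|\le\mathcal E/\sqrt R\ \text{ on }\{|z|\le\sqrt b\},\qquad |1-f|\le\mathcal E/R\ \text{ on }[a,b].$$
Apply Bernstein's derivative inequality on the two discs and Markov's on the interval. This gives $|f'|\le CL^2\mathcal E R^{-\psi}$ on $\Omega$.

Since $\alpha_*\le1$, we may assume $\mathcal E\le R/2$. Then $f(a)\ge1/2$ and $f(0)=0$. The function
$$\frac{\log(CL^2\mathcal E)-\log|f'|}{\log R}$$
is superharmonic and dominates $\psi$, so it dominates $u$. Therefore
$$\tfrac12\le\int_0^a|f'|\le CL^2\mathcal E R^{-\alpha_*}.$$

*Upper bound.* Fix $\eta>0$. Choose a superharmonic $v\ge\psi$ that is less than $\alpha_*+\eta$ at some point of $(0,a)$. By lower semicontinuity, $v>1-\eta$ near $[a,b]$, and $v>1/2-\eta$ near $\{|z|\le\sqrt b\}$.

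Dilate $v$ slightly, and convolve it with a smooth radial kernel of small support. The convolution does not increase its values. We obtain a continuous superharmonic $\tilde v$ on a disc containing $\overline\Omega$, with $\tilde v\ge\psi-\eta$ on $\Omega$, and $\tilde v(x_0)<\alpha_*+\eta$ for some $x_0\in(0,a)$.

We use Bremermann's approximation theorem [5]: *a continuous subharmonic function on a disc is, on each compact subset, a uniform limit of finite maxima of functions $N^{-1}\log|G|$, with $N>0$ and $G$ holomorphic on the disc.*

Apply it to $-\tilde v$ with accuracy $\eta$, and keep a term that attains the maximum at $x_0$. Put $P(z)=G(z)\overline{G(\bar z)}$. This function is holomorphic, and it is nonnegative on the real axis. Since $\psi$ is symmetric under conjugation,
$$|P|\le e^{-2N(\psi-2\eta)}\ \text{ on }\Omega,\qquad P\ge e^{-2N(\alpha_*+3\eta)}\ \text{ on a fixed interval around }x_0 .$$

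Let $j=\lceil\log R/(2N)\rceil$ and
$$f(z)=\int_0^z\zeta^2P(\zeta)^j\,d\zeta\Big/\int_0^ax^2P(x)^j\,dx .$$
The denominator is at least $cR^{-\alpha_*-3\eta}$, and $f(a)=1$. With $E=CR^{\alpha_*+5\eta}$, we obtain
$$|f|\le E\ \text{ on }\Omega,\qquad |f|\le E/\sqrt R\ \text{ on }\{|z|\le\sqrt b\},\qquad |1-f|\le E/R\ \text{ on }[a,b].$$

The Taylor coefficients of $f$ are real and vanish below order three. By Cauchy's estimates on the two discs, $w_k|f_k|\le2E$. Truncating at degree $L$ changes $f$ on $[a,b]$ by at most $CE(b/\sqrt d)^L\le CER^{-3}$. Hence $\mathcal E\le CLE$. Since $\eta$ is arbitrary, the lemma follows. ∎

### Part (i)

For small $c$, Lemma 1 applies to all $k\le L$, uniformly over $\mathcal M_R$. The estimator has mean $1+\sum_{i\ge2}f(\mu_i)$, so its bias is at most $R\max_{[a,b]}|1-f|$. Since $t_k\le w_k^2$, its standard deviation is at most $\sqrt{3L}\sum_kw_k|f_k|$. Its root mean squared error is therefore at most $\sqrt{3L}\,\mathcal E$, and Lemma 3 applies. The cycles are counted as in Appendix A. ∎

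### Part (ii)

Write $R\max_{[a,b]}|1-f|$ as the maximum of $\int(1-f)\,d\nu$ over signed measures $\nu$ on $[a,b]$ with total variation at most $R$. The minimax theorem applied to (3) gives such a measure with
$$\nu([a,b])=\mathcal E,\qquad \Big|\int x^k\,d\nu\Big|\le w_k\quad(3\le k\le L).$$

**Two models.** Let $\nu_\pm$ be the positive and negative parts of $\nu$, and put
$$\nu_0=\frac R4\delta_b+\frac{\nu_-}L,\qquad \nu_1=\frac R4\delta_b+\frac{\nu_+}L .$$
Round the distribution function of $\nu_i$ down to integer values. This gives points $x_1,\dots,x_{r_i}\in[a,b]$, with $R/4-1\le r_i\le R$ and
$$r_1-r_0\ge\mathcal E/L-1 .$$
By integration by parts, $\sum_jx_j^k$ differs from $\int x^kd\nu_i$ by at most $2b^k$.

Let $\bar x$ be the mean of these points. Model $i$ has $r_i$ equally likely labels and
$$B(j,l)=r_ix_j1\{j=l\}+\frac{(d-x_j)(d-x_l)}{d-\bar x}.$$
Then $B\mathbf 1=d\mathbf 1$ and $\min B\ge(d-b)^2/d$. For large $R$ the model is strongly assortative.

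As an operator, $B$ is $\operatorname{diag}(x_j)$ plus a positive operator of rank one, and $d$ is its top eigenvalue. The nontrivial eigenvalues therefore interlace the $x_j$. This has three consequences: the model lies in $\mathcal M_R$; we have $|p_k-\sum_jx_j^k|\le b^k$; and at least $R/4-2$ eigenvalues equal $b$.

**Cycles.** For large $R$, the last fact gives $t_k^{(0)}\ge w_k^2/5\ge d^k/5$. Moreover,
$$\big|t_k^{(1)}-t_k^{(0)}\big|\le\begin{cases}w_k/L+6b^k,&3\le k\le L,\\ Rb^k,&k>L.\end{cases}$$
Since $b^2<d$ and $(b/\sqrt d)^L\le R^{-3}$, inequality (5) gives $\Sigma_{\rm cyc}=O(1)$.

**Other graphs.** By (1), averaging over the interior labels of an arc of length $\ell$ leaves a factor of absolute value at most $Rb^\ell$. Thus Lemma 2 applies with $\Gamma(F)=2R^{h(F)}b^{|F|}$.

Also $B^\ell\ge d^{\ell-1}\min B$, so $Z(H)\ge\frac12d^{|H|}(1-b/d)^{2h(H)}$. With $D=\lfloor n^c\rfloor$, it follows that
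$$\Sigma_{\rm rest}\le\sum_{t\ge1}\Big(\frac{CD^{15}R^6}n\Big)^t=o(1)$$
for small $c$.

Proposition 1 now gives $|\mathbb E_1f-\mathbb E_0f|\le C\sqrt{\operatorname{Var}_0f}$ for every polynomial $f(A)$ of degree at most $D$. If $\varepsilon$ is the larger of its two root mean squared errors, then
$$\mathcal E/L-1\le r_1-r_0\le(C+2)\varepsilon .$$
By Lemma 3 and $\alpha_*>0$, we conclude that $\varepsilon\ge R^{\alpha_*-o(1)}$. ∎
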